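# A HARMONIC LAW FOR BOUND PLACEMENT IN PRIVATE RESIDUAL-PRODUCT TESTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A private noisy sum of residual products needs a bound on each product, and the location of that bound affects inference. We determine how much this choice can gain in conditional independence testing. We assume frozen fits of the two conditional means, bounded fitting errors, and conditional tail bounds at least as strong as finite variance. Alternatives are positively quadrant dependent and keep a fixed share of their covariance after clipping.

Each pair of dyadic truncation levels has a cost: its bias plus its privacy noise. With $m$ records, the minimax radius over all private tests is, up to constants, $m^{-1/2}$ plus the reciprocal of the sum of the reciprocal costs. A weighted average of placements attains it.

Under finite variance and central privacy, with nuisance errors $m^{-\gamma}$ for $1/4<\gamma<1/2$, the radius $m^{-1/2}$ is attainable exactly when $\varepsilon\gtrsim1/\log^2m$. A noisy sum that bounds only the factors, or only the product, needs $\varepsilon\gtrsim1$. If one knows only that the product of the errors is at most $m^{-1/2}$, the gap between placements becomes polynomial. At fixed $\varepsilon$, a smoothly clipped product attains $m^{-1/2}$, while the best sum of a fixed number $R$ of factorwise scores has radius of order $m^{-R/(2R+1)}$.

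## 1 INTRODUCTION

Under conditional independence, a product of two fitted residuals has mean equal to the expected product of the fitting errors. A private noisy sum needs a bounded substitute for this score. *The Modularity Trap in Private Inference* (Anonymous, n.d.) shows that clipping the finished product can bring back a first-order error. For binary labels it proposes the Prediction-Bounded Orthogonal Score (PBOS), which bounds one factor instead. That comparison leaves open how far placement can be optimized, especially when both residuals are unbounded.

We answer this question in the model of Section 3, which has frozen fits, conditional tail bounds, and positively dependent alternatives. A *placement* truncates one residual near $2^i$ and the other near $2^j$. Let $e_{ij}$ be its bias plus its privacy noise. The best single placement costs $\min e_{ij}$, but the best private test costs

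$$\Big(\sum_{i,j}1/e_{ij}\Big)^{-1}$$

beyond sampling error (Theorem 1). Placements therefore combine like resistors in parallel. Different placements reach their largest values at different records and their largest biases at different laws, so averaging reduces both.

When the residuals have equally many moments, logarithmically many placements can tie. A score made of $R$ products then gains a factor of order $R$ and no more, until the ties run out. We also find the sharp rate for scalar transformations of the product (Theorem 3).

These gains use a separate error bound for each fit. With equal moments and only the usual product-rate condition, smooth product clipping is minimax optimal. Every fixed number of factorwise scores then has a worse privacy exponent (Theorem 4). So the advantage of bounding factors depends on what is known about the fits.

## 2 RELATED WORK

The residual product underlies double machine learning and the generalized covariance measure (Chernozhukov et al., 2018; Shah & Peters, 2020). Kalemaj et al. (2024) privatize the latter for bounded variables. Anonymous (n.d.) raises the placement question and is the closest work. Its guarantees use a fit of a conditional Huber center, which is information our model does not supply. Our lower bounds therefore do not contradict them.

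With $k$ moments, private mean estimation costs $\eta^{1-1/k}$, where $\eta$ is defined in (3) (Barber & Duchi, 2014; Duchi et al., 2018; Kamath et al., 2020). Applied to the residual product, this is the best earlier benchmark we know for equal tails. Corollary 2 improves it by a logarithm when the fits are accurate enough and proves that no further gain is possible.

Amorino & Gloter (2023) truncate factors to estimate joint moments under componentwise local privacy. Kormos & van der Vaart (2026) transfer rate double robustness through local mechanisms, chiefly under total-variation privacy. Hung (2026) finds private separation rates for linear and generalized linear models up to polylogarithmic factors.

Several of our tools are borrowed. The fixed-fit minimax model follows Balakrishnan et al. (2023), and hiding signs in covariate cells follows Robins et al. (2009). Total variation and coupling are standard in private lower bounds (Acharya et al., 2018; Rohde & Steinberger, 2020). Redescending scores go back to Hampel (1974), and tensor products of successive differences to Smolyak (1963). We use Hoeffding's covariance identity as presented by Lehmann (1966).

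## 3 PROBLEM FORMULATION

We observe $m$ iid records $(Y,Z,N)\in\mathbb R^2\times[0,1]$. The fitted functions $\widehat q,\widehat g$ are fixed and known. Define fitted residuals, fitting errors, and true residuals by

$$X_1=Y-\widehat q(N),\quad X_2=Z-\widehat g(N),\quad t_l=\mathbb E[X_l\mid N],\quad U_l=X_l-t_l .$$

A *tail function* is a map $\Psi:[0,\infty)\to[0,\infty]$ with $\Psi(0)=0$, $\Psi(1)=1$, and $\Psi(x)/x^2$ nondecreasing. This covers $k\ge2$ moments, sub-Gaussian tails, and bounded residuals. Given tail functions $\Psi_1,\Psi_2$ and $a_1,a_2\in(0,1]$, the model $\mathcal P(a_1,a_2)$ consists of all laws with

$$\mathbb E[\Psi_l(|U_l|)\mid N]\le1,\qquad |t_l|\le1,\qquad \|t_l\|_2\le a_l\qquad(l=1,2).\tag{1}$$

**Hypotheses.** The null is $Y\perp Z\mid N$. Let $\mathrm{clip}_B$ be projection onto $[-B,B]$, and put

$$\Gamma_N(u,v)=\mathrm{Cov}(\mathbf 1\{U_1>u\},\mathbf 1\{U_2>v\}\mid N),\qquad \mu=\mathbb E\,\mathrm{Cov}(\mathrm{clip}_1U_1,\mathrm{clip}_1U_2\mid N).$$

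Fix $\Lambda\ge1$. The alternatives at separation $\theta$ are the laws in the model with

$$\Gamma_N\ge0,\qquad \mathbb E[U_1U_2]\le\Lambda\mu,\qquad \mu\ge\theta.\tag{2}$$

The first condition is positive quadrant dependence. It holds whenever $Y$ is stochastically increasing in $Z$ given $N$, as in a logistic model with positive slope (Lehmann, 1966). The second says that clipping keeps a share $1/\Lambda$ of the covariance. Our lower bounds use only alternatives with $\mathbb E[U_1U_2]=\mu$.

**Privacy.** Let $0\le\delta\le\varepsilon\le1$ with $\varepsilon>0$. Set

$$\eta=\begin{cases}1/(m\varepsilon)&\text{for central $(\varepsilon,\delta)$-privacy under record replacement},\\ 1/(\varepsilon\sqrt m)&\text{for sequentially interactive $\varepsilon$-local privacy.}\end{cases}\tag{3}$$

We assume $\eta\le1/2$. In both cases $1/m\le\eta$. A test *succeeds at $\theta$* if both worst-case error probabilities are at most $1/100$. The radius $\rho$ is the infimum of the $\theta$ at which some private test succeeds.

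**Score tests.** Let $h$ be bounded, measurable, and nonconstant, with $\omega=\sup h-\inf h$. Its score test rejects when

$$T=\frac1m\sum_{n=1}^m h(X_{1n},X_{2n})+W$$

exceeds a fixed threshold. Centrally, $W$ is Laplace noise of scale $\eta\omega$. Locally, each record adds Laplace noise of scale $\omega/\varepsilon$, and $W$ is the average. Both releases are private, and $\mathrm{Var}\,W=2\eta^2\omega^2$.

Write $\rho_R$ for the radius over score tests of rank at most $R$, meaning $h(x,y)=\sum_{p=1}^Rf_p(x)g_p(y)$. Factorwise bounding has rank one. Write $\rho_{\rm sc}$ for the radius over scalar transformations $h(x,y)=f(xy)$.

## 4 OPTIMAL PLACEMENT AND ITS LIMITS

### 4.1 THE HARMONIC LAW

Truncating residual $l$ at $2^i$ moves its mean by at most $\tau_l(i)=2^i/\Psi_l(2^i)$. Let $J_l$ be the first $i\ge0$ with $\tau_l(i)\le a_l$, and put $b_l(i)=\max\{\tau_l(i),a_l\}$. Define

$$e_{ij}=b_1(i)b_2(j)+\eta2^{i+j},\qquad \mathcal H=\Big(\sum_{i=0}^{J_1}\sum_{j=0}^{J_2}\frac1{e_{ij}}\Big)^{-1}.\tag{4}$$

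**Theorem 1 (Harmonic law).** *In the model (1), against the alternatives (2), and under either privacy constraint in (3),*

$$\rho\asymp m^{-1/2}+\mathcal H .$$

*The constants depend only on $\Lambda$. The rate is attained by the score*

$$h(x,y)=\sum_{i,j}\frac{\mathcal H}{e_{ij}}\,\varphi_i(x)\varphi_j(y),\qquad\varphi_i(x)=2^i\varphi(2^{-i}x).\tag{5}$$

*Here $\varphi$ is odd, equals $x$ on $[0,2]$, falls linearly to zero at $A=2+4\Lambda$, and vanishes beyond $A$.*

*Proof sketch.* At any record, the normalized contributions $2^{-i}|\varphi_i|$ have a bounded sum. Under any null law, so do the normalized biases. For the lower bound, we split the signal into one piece per placement. A null law imitates part of each piece, and privacy hides the rest. The weights in (5) also serve as the prior on these null laws. Appendix B gives the proof. □

If the first residual is bounded, so that $\Psi_1=\infty$ above $1$, then $J_1\le1$. The terms of (4) then decay geometrically away from the largest, and one placement is rate optimal. This is why averaging plays no role for binary labels.

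### 4.2 HOW MANY PLACEMENTS ARE NEEDED

From now on let $\Psi_1(x)=\Psi_2(x)=x^k$ with $k\ge2$. Constants may depend on $k$ and $\Lambda$. Put

$$r=\eta^{1-1/k},\qquad L=\log\Big(e+\frac{r}{(a_1\vee r)(a_2\vee r)}\Big).$$

**Corollary 2 (Equal tails).** *In $\mathcal P(a_1,a_2)$ with these tails, $\rho\asymp m^{-1/2}+a_1a_2+r/L$.*

**Theorem 3 (Sharp rates for both kinds of placement).** *In the same setting, uniformly in $R\ge1$,*

$$\rho_R\asymp m^{-1/2}+a_1a_2+\frac r{\min\{R,L\}},$$

$$\rho_{\rm sc}\asymp m^{-1/2}+a_1a_2+\min\Big\{r,\ \frac{a_1+a_2+r}{\log(1/\eta)}\Big\}.$$

*Proof sketch.* The mixed differences of a successful score form a matrix concentrated near one antidiagonal. Its entries sum to one and its operator norm is small, which forces large rank. For a scalar map, the error in a single fit constrains its differences at every scale. See Appendix C. □

The logarithm in the scalar rate comes from the identity $\mathbb E[U_1U_2\log|U_1U_2|]=0$ for independent centered factors. Because of it, clipping biases cancel when the clipping level is integrated on a logarithmic scale. The identity is first-order sensitive to each fit, and the gain disappears once $a_1\vee a_2\ge r\log(1/\eta)$.

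### 4.3 WHEN ONLY THE PRODUCT RATE IS KNOWN

For $\Delta\in(0,1]$, let $\mathcal D(\Delta)$ be the model (1) with $\Psi_l(x)=x^k$ and with the two $L^2$ bounds replaced by $\|t_1\|_2\|t_2\|_2\le\Delta$. The analyst does not know which fit is the accurate one.

**Theorem 4 (A polynomial reversal).** *In $\mathcal D(\Delta)$, against the alternatives (2), and under either privacy constraint,*

$$\rho\asymp\rho_{\rm sc}\asymp m^{-1/2}+\Delta+\eta^{(k-1)/k},\qquad \rho_R\asymp m^{-1/2}+\Delta+\eta^{(k-1)/(k+1/R)}.$$

*A smoothly clipped product attains the first rate. The constants in the second may also depend on $R$.*

*Proof sketch.* Validity forces the odd part of the score to follow $xy$ below one hyperbola. Privacy forces it to be much smaller than $xy$ above another. If the hyperbolas are close, the score contains an almost triangular matrix of size $R+1$. See Appendix D. □

## 5 CONSEQUENCES UNDER FINITE VARIANCE

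Take $k=2$ and central privacy, so $r=(m\varepsilon)^{-1/2}$. For $\varepsilon=m^{-o(1)}$, each radius has the order of $m^{-1/2}$ plus the entry below.

| Information about the fits | All private tests | Rank $R$ | Scalar maps |
|---|---|---|---|
| $a_1=a_2=m^{-\gamma}$, fixed $\gamma\in(1/4,1/2)$ | $r/\log m$ | $r/\min\{R,\log m\}$ | $r$ |
| Only $\Delta=m^{-1/2}$, with $R$ fixed | $r$ | $(m\varepsilon)^{-R/(2R+1)}$ | $r$ |

The first row is the range of nuisance rates studied by Anonymous (n.d.). Since $L\lesssim\log m$ for every $\varepsilon$, the radius $m^{-1/2}$ is attainable there exactly when $\varepsilon\gtrsim1/\log^2m$. Scores of fixed rank and scalar maps both require $\varepsilon\gtrsim1$.

In the second row, at fixed $\varepsilon$, factorwise bounding has radius $m^{-1/3}$ and smooth product clipping has radius $m^{-1/2}$.

## 6 DISCUSSION

Separate error bounds support an average of factorwise scores, and (4) gives the limit of all private tests. With equal tails and only a product bound, the product is the better place to clip.

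Theorem 1 and Corollary 2 cover arbitrary private procedures on the raw records. The bounds on $\rho_R$ and $\rho_{\rm sc}$ concern one noisy sum of a fixed function of the fitted residuals. Our tests need the tail functions, error bounds, and $\Lambda$ as inputs. We have not optimized constants, and we report no experiments.

## REFERENCES

J. Acharya, Z. Sun, and H. Zhang. Differentially private testing of identity and closeness of discrete distributions. *NeurIPS*, 2018.

C. Amorino and A. Gloter. Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416, 2023.

Anonymous. The modularity trap in private inference. Manuscript under review, n.d.

S. Balakrishnan, E. Kennedy, and L. Wasserman. The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116, 2023.

R. F. Barber and J. Duchi. Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451, 2014.

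V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*, 2018.

J. Duchi, M. Jordan, and M. Wainwright. Minimax optimal procedures for locally private estimation. *JASA*, 2018.

F. Hampel. The influence curve and its role in robust estimation. *JASA*, 1974.

E. K. H. Hung. Minimax signal detection in regression under differential privacy. arXiv:2611.04064, 2026.

I. Kalemaj, S. Kasiviswanathan, and A. Ramdas. Differentially private conditional independence testing. *AISTATS*, 2024.

G. Kamath, V. Singhal, and J. Ullman. Private mean estimation of heavy-tailed distributions. *COLT*, 2020.

M. Kormos and A. van der Vaart. Private rate-double-robust inference. arXiv:2606.20427, 2026.

E. Lehmann. Some concepts of dependence. *Annals of Mathematical Statistics*, 1966.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 2009.

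A. Rohde and L. Steinberger. Geometrizing rates of convergence under local differential privacy constraints. *Annals of Statistics*, 2020.

R. Shah and J. Peters. The hardness of conditional independence testing and the generalised covariance measure. *Annals of Statistics*, 2020.

S. Smolyak. Quadrature and interpolation formulas for tensor products of certain classes of functions. *Doklady Akademii Nauk SSSR*, 1963.

## A TWO FACTS ABOUT SCORE TESTS

Both lemmas apply to $\mathcal P(a_1,a_2)$ and to $\mathcal D(\Delta)$. Since $u^2\le1+\Psi_l(|u|)$, both models have $\mathbb E[X_l^2\mid N]\le3$.

**Lemma A.1 (Sufficient conditions).** *Let $h(x,y)=\int_0^x\int_0^y\kappa(u,v)\,dv\,du$ with $\kappa$ locally integrable. Suppose that:*

1. *$\kappa\ge-1/(2\Lambda)$ almost everywhere, and $\kappa\ge1$ almost everywhere on $[-2,2]^2$;*
2. *$|h(x,y)|\le\min\{B,\,C_0(1+|xy|)\}$;*
3. *$|\mathbb Eh|\le\beta$ under every null law.*

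*Then the score test, with a suitable threshold, succeeds at $C(m^{-1/2}+\beta+\eta B)$, where $C$ depends only on $C_0$ and $\Lambda$.*

*Proof.* Given an alternative $P$, let $P^\circ$ keep the law of $N$ and both conditional marginals, and make the residuals conditionally independent. Then $P^\circ$ is a null law in the same model. Write

$$h(x,y)=\iint\kappa(u,v)\,(\mathbf 1\{x>u\}-\mathbf 1\{0>u\})(\mathbf 1\{y>v\}-\mathbf 1\{0>v\})\,du\,dv .$$

Since $|\kappa|\le\kappa+1$, the absolute integral is at most $B+|xy|$. Fubini's theorem gives Hoeffding's identity

$$\mathbb E_Ph-\mathbb E_{P^\circ}h=\mathbb E\iint\kappa(u+t_1,v+t_2)\,\Gamma_N(u,v)\,du\,dv.\tag{6}$$

The same calculation applies to any bounded $\kappa$. It also gives $\mu=\mathbb E\iint_{[-1,1]^2}\Gamma_N$ and $\mathbb E[U_1U_2]=\mathbb E\iint\Gamma_N$. As $|t_l|\le1$, conditions (2) and (6) yield

$$\mathbb E_Ph\ge-\beta+\mu-\frac{\Lambda\mu}{2\Lambda}=\frac\mu2-\beta .$$

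For the variance, put $\chi(z)=B^2z^2/(B^2+z^2)$. Then $h^2\lesssim1+\chi(xy)$, and every null law has $\mathbb E\chi(X_1X_2)\le9$. The mixed derivative of $\chi(xy)$ is $\chi'(z)+z\chi''(z)$ at $z=xy$, which is $O(B)$ uniformly. Applying (6) to $\chi(xy)$ gives $\mathbb E_Ph^2\lesssim1+B\mu$.

Let $\xi=m^{-1/2}+\beta+\eta B$. Under the null, $|\mathbb ET|\le\xi$ and $\mathrm{Var}\,T\lesssim\xi^2$. Under $P$, we have $\mathbb ET\ge\mu/2-\xi$ and, because $1/m\le\eta$, also $\mathrm{Var}\,T\lesssim\xi^2+\xi\mu$. By Chebyshev's inequality, the threshold $C_1\xi$ has level $1/100$ for large $C_1$. For $\mu\ge4(C_1+1)\xi$ its type II error is $O(\xi/\mu)$, which proves the claim. □

**Lemma A.2 (A necessary gap).** *If a score test succeeds at $\theta$, then $\mathbb E_Qh-\mathbb E_Ph\ge\eta\omega/4$ for every null $P$ and every alternative $Q$ at separation $\theta$.*

*Proof.* Under any law, let $S=T-\mathbb ET$ have variance $s^2=v+v'$, where $v=2\eta^2\omega^2$ is the noise variance. The fourth cumulant of the noise is at most $3v^2$. That of the sample mean is at most $(\omega/m)^2v'\le vv'/2$. Hence $\mathbb ES^4\le6s^4$, and Hölder's inequality gives $\mathbb E|S|\ge s/\sqrt6$. Therefore

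$$\frac s{2\sqrt6}\le\mathbb ES_+\le\frac s{10}+s\,\mathbb P(S>s/10)^{1/2}.$$

It follows that $\mathbb P(S>s/10)>1/100$, and the same holds for $-S$. The threshold must then lie at least $\sqrt v/10$ above $\mathbb E_Ph$ and at least $\sqrt v/10$ below $\mathbb E_Qh$. Finally, $\sqrt v/5\ge\eta\omega/4$. □

## B PROOF OF THE HARMONIC LAW

### B.1 Averaging placements

We prove a slightly stronger upper bound. For a nonempty set $I$ of placements, define

$$\mathcal H_I=\Big(\sum_{I}1/e_{ij}\Big)^{-1},\qquad w_{ij}=\mathcal H_I/e_{ij},\qquad h_I=\sum_Iw_{ij}\,\varphi_i(x)\varphi_j(y).$$

**Proposition B.1.** *The score $h_I$ succeeds at $C(m^{-1/2}+\mathcal H_I)$, where $C$ depends only on $\Lambda$.*

*Proof.* The weights sum to one, and $\varphi'$ takes the values $1$, $-1/(2\Lambda)$, and $0$. Thus condition 1 of Lemma A.1 holds and $|h_I|\le|xy|$.

For every $x$,

$$\sum_i2^{-i}|\varphi_i(x)|\le\sum_{i\ge0:\,2^i\ge|x|/A}2^{-i}|x|\le2A .$$

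Since $w_{ij}\le\mathcal H_I/(\eta2^{i+j})$, we may take $B=4A^2\mathcal H_I/\eta$.

For the bias, fix one coordinate and drop its index. The map $\varphi_i$ is 1-Lipschitz and $U$ is conditionally centered, so

$$|\mathbb E[\varphi_i(X)\mid N]|\le|t|+\mathbb E\big[|U|\mathbf 1\{|U|>2^{i+1}\}\mid N\big].$$

We have $\tau(i+1)\le\tau(i)/2$, so $\sum_{i\le J}1/b(i)\le3/a$. Monotonicity of $\Psi(x)/x^2$ also gives

$$\sum_{i\le J:\,2^{i+1}<|u|}\frac{|u|}{b(i)}\le\frac{\Psi(|u|)}{|u|}\sum_{i\ge0:\,2^{i+1}<|u|}2^i\le\Psi(|u|).$$

Together these show that

$$\sum_{i\le J}\frac{|\mathbb E[\varphi_i(X)\mid N]|}{b(i)}\le1+\frac{3|t|}a.$$

Under the null, conditional expectations factor. Using $w_{ij}\le\mathcal H_I/\{b_1(i)b_2(j)\}$ and Cauchy–Schwarz,

$$|\mathbb Eh_I|\le\mathcal H_I\,\mathbb E\Big[\Big(1+\frac{3|t_1|}{a_1}\Big)\Big(1+\frac{3|t_2|}{a_2}\Big)\Big]\le16\mathcal H_I .$$

Lemma A.1 completes the proof. □

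### B.2 The hard laws

For a signed measure $\zeta$, let $|\zeta|$ be its variation measure and $\|\zeta\|$ the total mass of $|\zeta|$. With $\delta_x$ a point mass, define

$$\sigma_i=2^{1-i}\big(\delta_{2^{i-2}}-\delta_{-2^{i-2}}\big),\qquad i\ge0.$$

This measure has total mass zero, first moment one, and norm $4\cdot2^{-i}$.

Set $c=1/24$ and $\tau_l(-1)=1$. Call $\zeta$ *admissible* for coordinate $l$ if it has one of two forms:

- a *dipole* $cs(\sigma_i-\sigma_{i+1})$ with $|s|\le\tau_l(i)$, which has first moment $0$;
- a *shift* $cs\sigma_i$ with $|s|\le\tau_l(i-1)$, which has first moment $cs$.

In both cases $\|\zeta\|\le1/4$. Define the symmetric probability measure

$$\nu_\zeta=\tfrac14(\delta_{1/4}+\delta_{-1/4})+|\zeta|+(\tfrac12-\|\zeta\|)\delta_0 .$$

Then $\nu_\zeta\pm\zeta$ are also probability measures. We check that all three satisfy the tail bound in (1) after centering.

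Their means are at most $1/24$ in size, so the first and last terms contribute at most $\Psi(1/2)\le1/4$. The remaining mass is $\|\zeta\|$ and lies within $2^{i-1}$ of the mean. For a nonzero dipole it contributes at most $6c\,\tau(i)2^{-i}\Psi(2^i)=1/4$. For a nonzero shift it contributes at most $4c\,\tau(i-1)2^{-i}\Psi(2^{i-1})\le2c$. The total is below one.

Given admissible $\zeta_1,\zeta_2$ and $0<\theta\le1/64$, define laws for $(X_1,X_2)$ by

$$P^\pm=(\nu_{\zeta_1}\pm\zeta_1)\otimes(\nu_{\zeta_2}\pm\zeta_2),\qquad Q=\nu_{\zeta_1}\otimes\nu_{\zeta_2}+\theta\,\sigma_0\otimes\sigma_0 ,$$

with the same sign in both factors of $P^\pm$. The laws $P^\pm$ are products, and their fitting errors are plus or minus the first moments of $\zeta_1,\zeta_2$.

The measure $Q$ is nonnegative because $4\theta\le1/16$. Its marginals are $\nu_{\zeta_l}$, so its fitting errors vanish. Its function $\Gamma$ equals $4\theta$ on $[-1/4,1/4)^2$ and zero elsewhere. Hence $Q$ satisfies (2) with $\mu=\mathbb E[U_1U_2]=\theta$. Expanding the products gives

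$$Q-\tfrac12(P^++P^-)=\theta\,\sigma_0\otimes\sigma_0-\zeta_1\otimes\zeta_2.\tag{7}$$

### B.3 The lower bound

Put $D^l_i=\sigma_i-\sigma_{i+1}$ for $i<J_l$, and $D^l_{J_l}=\sigma_{J_l}$. Then

$$\sum_{i\le J_l}D^l_i=\sigma_0,\qquad\|D_i^l\|\le6\cdot2^{-i}.$$

Each $cb_l(i)D^l_i$ is admissible, with first moment at most $a_l$. For $i=J_l$ this uses $a_l\le\tau_l(J_l-1)$.

Take $\theta=c^2\mathcal H$. This is at most $1/64$ because $\mathcal H\le e_{00}\le2$. Build $P^\pm_{ij}$ and $Q_{ij}$ from $\zeta_1=cb_1(i)D^1_i$ and $\zeta_2=cb_2(j)D^2_j$. Let $\bar P$ and $\bar Q$ be their mixtures with weights $\mathcal H/e_{ij}$ and a fair sign. By (7),

$$\bar Q-\bar P=\theta\sum_{i,j}\Big(1-\frac{b_1(i)b_2(j)}{e_{ij}}\Big)D^1_i\otimes D^2_j=\theta\sum_{i,j}\frac{\eta2^{i+j}}{e_{ij}}\,D^1_i\otimes D^2_j .$$

Consequently,

$$\mathrm{TV}(\bar P,\bar Q)\le18\,\theta\eta/\mathcal H=\eta/32.\tag{8}$$

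We now realize these mixtures inside the model. Let $N$ be uniform and split $[0,1]$ into $K$ equal cells. Independently in each cell, draw $(i,j)$ and a sign from the mixing distribution. Give $(X_1,X_2)$ the conditional law $P^\pm_{ij}$ in that cell for the null, and $Q_{ij}$ for the alternative.

Every realization belongs to the corresponding hypothesis. If the $m$ contexts fall in distinct cells, the residual pairs are iid from $\bar P$ or $\bar Q$ after averaging over the draws. A collision has probability at most $m^2/K$. Letting $K\to\infty$, a test that succeeds at $\theta$ must have rejection probabilities differing by at least $0.98$ between iid samples from $\bar P\otimes\mathrm{Unif}$ and $\bar Q\otimes\mathrm{Unif}$.

*Central privacy.* Replacing one record changes the rejection probability by at most $e^\varepsilon-1+\delta\le3\varepsilon$. Couple the samples record by record. By (8), the difference is at most $3\varepsilon m\eta/32=3/32$, a contradiction.

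*Local privacy.* Theorem 1 of Duchi et al. (2018) bounds the Kullback–Leibler divergence between the outputs of an $\varepsilon$-private channel by $4(e^\varepsilon-1)^2$ times the squared total variation between the inputs. By the chain rule and (8), the transcripts have divergence at most $16\varepsilon^2m(\eta/32)^2=1/64$. Pinsker's inequality gives a contradiction.

Thus $\rho\ge\mathcal H/576$.

Finally, take $\zeta_1=\zeta_2=0$ and $\theta=1/(64\sqrt m)$. The chi-square divergence of $Q$ from $P^+$ is $1024\theta^2=1/(4m)$. The two $m$-sample laws are then within total variation $\frac12(e^{1/4}-1)^{1/2}<0.98$, so $\rho\ge1/(64\sqrt m)$. Together with Proposition B.1, this proves Theorem 1. □

## C PROOFS FOR EQUAL TAILS

Here $\tau(i)=2^{-(k-1)i}$. Also $b_l(i)\asymp\tau(i)$ for $i\le J_l$, and $a_l\asymp\tau(J_l)$. Put $s_0=\lfloor k^{-1}\log_2(1/\eta)\rfloor$, so that $\tau(s_0)\asymp\eta2^{s_0}\asymp r$. With $s=i+j$,

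$$e_{ij}\asymp r\big(2^{-(k-1)(s-s_0)}+2^{s-s_0}\big)\ge r\,2^{|s-s_0|}.\tag{9}$$

### C.1 Proof of Corollary 2 and the upper bound on $\rho_R$

Let $\Xi=r/\{(a_1\vee r)(a_2\vee r)\}$, so $L=\log(e+\Xi)$.

Suppose first that $J_1+J_2\ge s_0$. The number of placements with $i+j=s_0$ is

$$n_0=\min(J_1,s_0)+\min(J_2,s_0)-s_0+1\ge1 .$$

Since $\tau(\min(J_l,s_0))\asymp a_l\vee r$, we get $2^{(k-1)n_0}\asymp\Xi$. Hence $n_0\asymp L$ and $a_1a_2\le r/\Xi\lesssim r/L$. Antidiagonal $s$ has at most $n_0+|s-s_0|$ placements, so (9) gives $\mathcal H\asymp r/L$. Choosing $\min(R,n_0)$ placements on antidiagonal $s_0$ gives $\mathcal H_I\asymp r/\min\{R,L\}$.

Suppose instead that $J_1+J_2<s_0$. Then $e_{J_1J_2}\asymp a_1a_2\gtrsim r$. At most $d+1$ placements have $i+j=J_1+J_2-d$, and each costs at least a constant times $2^da_1a_2$. So $\mathcal H\asymp a_1a_2$, and the single placement $(J_1,J_2)$ attains this order.

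Theorem 1 and Proposition B.1 now give both claims. □

### C.2 Constraints on a successful score

All the claimed rates are $O(1)$, so for lower bounds we may assume $\theta\le1/64$. Suppose $h$ succeeds at $\theta$, and set

$$M_{ij}=\int h\,d(\sigma_i\otimes\sigma_j).$$

Take admissible $\zeta_1,\zeta_2$ whose first moments are allowed as fitting errors in the model. Use the laws of Section B.2 with $N$ independent of the residuals. Apply Lemma A.2 and (7), once with $\zeta_1$ and once with $-\zeta_1$. This gives

$$\theta M_{00}\ge\frac{\eta\omega}4+\Big|\int h\,d(\zeta_1\otimes\zeta_2)\Big| .$$

In particular $M_{00}>0$, and we rescale so that $M_{00}=1$. A signed measure $\lambda$ of total mass zero satisfies $|\int h\,d\lambda|\le\omega\|\lambda\|/2$. Therefore

$$\Big|\int h\,d(\zeta_1\otimes\zeta_2)\Big|\le\theta,\qquad|M_{ij}|\le\frac{32\,\theta}{\eta2^{i+j}}.\tag{10}$$

### C.3 The lower bound on $\rho_R$

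Let $h$ have rank at most $R$, and define $V_{ij}=\int h\,d(D^1_i\otimes D^2_j)$ for $i\le J_1$ and $j\le J_2$. The matrix $V$ has rank at most $R$, and its entries sum to $M_{00}=1$. The two bounds in (10), followed by (9), give

$$|V_{ij}|\lesssim\frac\theta{e_{ij}}\lesssim\frac\theta r\,2^{-|i+j-s_0|}.$$

For $z\in\{2^{1/2},2^{-1/2}\}$, consider the matrix with entries $z^{i+j-s_0}V_{ij}$. It arises by scaling rows and columns, so its rank is at most $R$. Its absolute row and column sums are $O(\theta/r)$. By Schur's test its operator norm is $O(\theta/r)$, and so its nuclear norm is $O(R\theta/r)$.

An antidiagonal sum is a trace inner product with a matrix of operator norm at most one. It is therefore bounded by the nuclear norm. Choosing $z$ according to the sign of $s-s_0$ gives

$$\Big|\sum_{i+j=s}V_{ij}\Big|\lesssim\frac{R\theta}r\,2^{-|s-s_0|/2}.$$

Summing over $s$ yields $1\lesssim R\theta/r$. Thus $\rho_R\gtrsim r/R$. Since also $\rho_R\ge\rho$, Corollary 2 completes the first formula of Theorem 3. □

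### C.4 Scalar transformations

Write $L_0=\log(1/\eta)$, and assume by symmetry that $a_1\ge a_2$.

**Lower bound.** If $h=f(xy)$, then $M_{ij}$ depends only on $i+j$; call it $\Phi(i+j)$. In (10) take

$$\zeta_1=c\min\{a_1,\tau(s)\}\,\sigma_s,\qquad\zeta_2=c(\sigma_0-\sigma_1).$$

This gives $|\Phi(s)-\Phi(s+1)|\lesssim\theta\{1/a_1+1/\tau(s)\}$. The second bound in (10) gives $|\Phi(s_0)|\lesssim\theta/r$. Summing over $s<s_0$,

$$1=\Phi(0)\lesssim\theta\,(L_0/a_1+1/r).$$

Hence $\rho_{\rm sc}\gtrsim\min\{r,a_1/L_0\}$. Since $L\lesssim L_0$, Corollary 2 also gives $\rho_{\rm sc}\gtrsim m^{-1/2}+a_1a_2+r/L_0$. These two bounds together give the stated lower bound.

**A smooth clip.** Let $G=2\eta^{-1/k}$ and

$$f(z)=\int_0^z\frac{G\varphi(u/G)}u\,du .$$

This odd, nondecreasing map equals $z$ for $|z|\le2G$ and satisfies $|f(z)|\le\min\{|z|,AG\}$. The score $f(xy)$ has $\kappa=\varphi'(xy/G)$, which meets condition 1 of Lemma A.1.

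Under the null, $\mathbb E|X_1X_2|^k\le4^k$, so

$$|\mathbb Ef(X_1X_2)|\le\|t_1\|_2\|t_2\|_2+4^kG^{1-k}.\tag{11}$$

Since $G^{1-k}\asymp\eta G\asymp r$, Lemma A.1 gives $\rho_{\rm sc}\lesssim m^{-1/2}+a_1a_2+r$.

**Integrating over clipping levels.** Put $K=\log(G/4)-1$. If $K<2\Lambda$, then $L_0\lesssim1$ and the previous bound suffices. Otherwise $K\asymp\log G\asymp L_0$. Define

$$F(z)=\int_0^G\mathrm{clip}_u(z)\,\frac{du}u=\begin{cases}z\{1+\log(G/|z|)\},&|z|\le G,\\ G\operatorname{sgn}z,&|z|>G,\end{cases}$$

with $F(0)=0$, and let $h=F(xy)/K$. Then

$$\kappa=K^{-1}\{\log(G/|xy|)-1\}\,\mathbf 1\{|xy|<G\},$$

which meets condition 1. Also $|h|\le G/K$ and $|h|\lesssim1+|xy|$.

Let $F_0(z)=z(1+\log G-\log|z|)$ on all of $\mathbb R$. Then

$$|F(z)-F_0(z)|\le|z|\log_+(|z|/G)\le|z|^kG^{1-k}.$$

Under the null,

$$\mathbb E[F_0(X_1X_2)\mid N]=t_1t_2(1+\log G)-t_2\,\mathbb E[X_1\log|X_1|\mid N]-t_1\,\mathbb E[X_2\log|X_2|\mid N].$$

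The last two conditional expectations are bounded, because the second moments are. Thus $|\mathbb Eh|\lesssim a_1a_2+(a_1+a_2+r)/L_0$. Since $\eta G/K\asymp r/L_0$, Lemma A.1 gives the remaining upper bound of Theorem 3. □

## D PROOF OF THE POLYNOMIAL REVERSAL

**All tests and scalar maps.** The model $\mathcal D(\Delta)$ contains $\mathcal P(1,\Delta)$, for which $L\asymp1$. Corollary 2 gives $\rho\gtrsim m^{-1/2}+\Delta+r$. The smooth clip attains this rate by (11) and Lemma A.1.

For rank $R$, let

$$d=\Big\lceil\frac{\log_2(1/\eta)}{kR+1}\Big\rceil,\qquad G=2^d\ge2,\qquad r_R=\eta^{(k-1)R/(kR+1)}.$$

With constants now depending on $R$,

$$G^{-(k-1)R}\asymp\eta G^{R+1}\asymp r_R.\tag{12}$$

**Lower bound for rank $R$.** Take the shift $\zeta_1=c\tau(i)\sigma_i$ and the dipole $\zeta_2=c\tau(j)(\sigma_j-\sigma_{j+1})$. The second fitting error is zero, so this pair is allowed for every $\Delta$. By (10),

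$$|M_{ij}-M_{i,j+1}|\lesssim\theta\,2^{(k-1)(i+j)}.$$

Exchanging the coordinates bounds $|M_{ij}-M_{i+1,j}|$ in the same way. Summing along a monotone path from $(0,0)$ gives

$$|M_{ij}-1|\lesssim\theta\,2^{(k-1)(i+j)}.$$

Apply this at $(i,j)=(pd,p'd)$ when $p+p'\le R$. When $p+p'\ge R+1$, apply the second bound in (10). By (12),

$$\big|M_{pd,p'd}-\mathbf 1\{p+p'\le R\}\big|\lesssim\theta/r_R\qquad(0\le p,p'\le R).$$

The matrix $(\mathbf 1\{p+p'\le R\})$ has size $R+1$ and determinant $\pm1$. The matrix $(M_{pd,p'd})$ has rank at most $R$, so it is singular. Their distance is therefore at least a positive constant depending only on $R$, and $\theta\gtrsim r_R$. The terms $m^{-1/2}+\Delta$ follow from $\rho_R\ge\rho$.

**Upper bound for rank $R$.** Put $f_0=0$ and $f_p=\mathrm{clip}_{G^p}$ for $1\le p\le R$. Define

$$h(x,y)=\sum_{p=1}^R\{f_p(x)-f_{p-1}(x)\}\,f_{R+1-p}(y).$$

Its mixed derivative $\kappa$ is the indicator of the staircase

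$$S=\bigcup_{p=1}^R[-G^p,G^p]\times[-G^{R+1-p},G^{R+1-p}].$$

The set $S$ contains $[-2,2]^2$, so condition 1 of Lemma A.1 holds. Moreover, $h=xy$ on $S$, the value of $h$ lies between $0$ and $xy$ everywhere, and $|h|\le RG^{R+1}$.

Let $\Pi(x,y)=(|x|\vee1)(|y|\vee1)$. If $\Pi\le G^R$, take the least $p\ge1$ with $|x|\le G^p$. Then $p\le R$ and $|y|\le G^{R+1-p}$, so $(x,y)\in S$. Under the null, $\mathbb E\,\Pi(X_1,X_2)^k\lesssim1$ by conditional independence. Therefore

$$|\mathbb Eh|\le\Delta+\mathbb E\big[\Pi\,\mathbf 1\{\Pi>G^R\}\big]\lesssim\Delta+G^{-(k-1)R}.$$

Lemma A.1 and (12) give $\rho_R\lesssim m^{-1/2}+\Delta+r_R$, which proves Theorem 4. □
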